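# Influence Maximization in Decreasing Cascades: Paying the Factor 1 − 1/e Seed by Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $k$ seeds that maximize the expected size of a cascade in a social network. For the decreasing cascade model, Kempe, Kleinberg and Tardos showed that the greedy algorithm obtains a $1-1/e-\varepsilon$ fraction of the optimum. This ratio is best possible in the worst case, but it gives no credit for nodes that several optimal seeds can reach.

We prove a stronger guarantee for the same model. Write the probability that an optimal set activates node $v$ as $1-\prod_i(1-y_{v,i})$, where $y_{v,i}$ is the probability that adding the $i$-th seed activates $v$, given that the earlier seeds did not. We give a randomized polynomial-time algorithm whose seeds, with high probability, have influence at least $\sum_v\big[1-\prod_i(1-(1-1/e)\,y_{v,i})\big]-\varepsilon$. This sum is never below $1-1/e$ times the optimum, and it is strictly larger once some node has two positive $y_{v,i}$. The greedy algorithm can fall short of it. For every fixed list of rational probabilities $y_i\in(0,1)$, the bound cannot be raised by a constant fraction of the network unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

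## 1 Introduction

Imagine a campaign that gives a new product to $k$ people and relies on their recommendations to reach everyone else. A good campaign may reach a typical person along several routes, each of them unreliable. Finding the best campaign is intractable, so an efficient method must expect to miss some of these routes. A person with several routes, however, is lost only if all of them are missed or fail. We ask whether an algorithm can profit from this redundancy without knowing the best campaign.

The *influence maximization problem* goes back to Domingos and Richardson [1]. Kempe, Kleinberg and Tardos proved that greedy selection is a $(1-1/e-\varepsilon)$-approximation, first in the independent cascade and linear threshold models [2], and then in the decreasing cascade model [3]. Mossel and Roch [4] extended this to all submodular threshold models, and Chen [5] recently proved higher-order analogues of their structural theorem. Another line of work obtains the same ratio faster [6, 7, 8]. By Feige's theorem [9], the ratio cannot be raised on all instances.

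Better ratios are known under additional restrictions. Khanna and Lucier [10] gain a constant for independent cascades on undirected graphs, and Schoenebeck, Tao and Yu [11] gain a lower-order term for undirected linear thresholds. There are also improvements for submodular functions of bounded curvature [12], and for sums of concave functions of coverage counts [13].

In this paper, we strengthen the guarantee of [3] for the entire decreasing cascade model. The factor $1-1/e$ is charged to each optimal seed's chance of reaching each node, instead of to the total. We also prove a matching hardness result, and show that the improvement does not extend to the larger class of Mossel and Roch.

### 1.1 The Model and Influence Profiles

Let $V$ be a set of $n$ nodes. Initially, a seed set $A$ is active. Each newly active node $u$ makes one attempt on each inactive node $v$. It succeeds with probability $p_v(u,S)$, where $S$ is the set of nodes whose attempts on $v$ have already failed. The *decreasing cascade model* [3] makes two assumptions:

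- $p_v(u,S)$ is non-increasing in $S$.
- After any set of failures, the probability that a further set of attempts all fail does not depend on their order.

We assume that the $p_v(u,S)$ can be evaluated in polynomial time. Let $\varphi(A)$ be the final active set, and put
$$q_v(A)=\Pr[v\notin\varphi(A)],\qquad \sigma(A)=\sum_v\big(1-q_v(A)\big),\qquad c=1-1/e .$$
The goal is to maximize $\sigma$ over sets of $k$ nodes.

Given a seed set $O$, a *profile* of $v$ is a vector $(y_{v,u})_{u\in O}$ with entries in $[0,1]$ such that
$$q_v(T)\le\prod_{u\in T}(1-y_{v,u})\quad\text{for all }T\subseteq O,\qquad\text{with equality for }T=O. \tag{1}$$
Thus a profile assigns independent coins to the seeds. Together the coins account exactly for the influence of $O$ on $v$, and they do not overstate the influence of any subset. Profiles always exist: Lemma 2 shows that the conditional probabilities described in the abstract form one, for any ordering of $O$.

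Given a profile for each node, we have $\sigma(O)=\sum_v\big[1-\prod_{u\in O}(1-y_{v,u})\big]$. Our benchmark is
$$b(O,y)=\sum_v\Big[1-\prod_{u\in O}(1-c\,y_{v,u})\Big].$$
To compare the two, let $N_v$ be the number of successes among the coins of $v$. Then $\sigma(O)=\sum_v\Pr[N_v\ge1]$ and $b(O,y)=\sum_v\mathrm E[1-e^{-N_v}]$. Hence
$$b(O,y)\;\ge\;c\,\sigma(O)+\frac ce\sum_v\Pr[N_v\ge2]. \tag{2}$$
For optimal $O$, the first term on the right is the guarantee of [3].

## 2 The Approximation Algorithm

Our main result is the following.

**Theorem 1.** *For the decreasing cascade model and any $\varepsilon,\delta\in(0,1)$, there is a randomized algorithm, with running time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, that returns a set $A$ of $k$ nodes with the following property. With probability at least $1-\delta$,*
$$\sigma(A)\;\ge\;b(O,y)-\varepsilon$$
*for every set $O$ of $k$ nodes and every choice of profiles $y$.*

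The theorem gives explicit ratios when no individual dominates another. For $p\in(0,1)$, let $\Gamma_p$ be the piecewise linear function on $[0,1)$ with breakpoints $\big(1-(1-p)^j,\;1-(1-cp)^j\big)$ for $j=0,1,2,\dots$. Its successive slopes are $c\big(\frac{1-cp}{1-p}\big)^j$. So $\Gamma_p$ is convex, equals $c\beta$ for $\beta\le p$, and exceeds $c\beta$ for $\beta>p$.

**Corollary 1.** *Suppose also that $k<n$ and that $\Pr[v\in\varphi(\{u\})]\le p$ for all $u\ne v$. If the optimal value is $k+\beta(n-k)$, then the guarantee of Theorem 1 gives $\sigma(A)\ge ck+\Gamma_p(\beta)(n-k)-\varepsilon$.*

For example, $\Gamma_{0.1}(0.9)/0.9>0.84$, whereas $c\approx0.632$.

*Proof.* Let $O$ be optimal. If $v\in O$, then $q_v(O)=0$, so some entry of its profile is $1$ and $v$ contributes at least $c$ to $b(O,y)$.

If $v\notin O$, all entries are at most $p$, by (1). Suppose two entries $y,y'$ lie in $(0,p)$. Move them apart, keeping $(1-y)(1-y')$ fixed, until one reaches $0$ or $p$. This increases $(1-y)+(1-y')$, and therefore increases $(1-cy)(1-cy')$. Repeating the step leaves $j$ entries equal to $p$ and at most one other nonzero entry $y$. The point
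$$\big(1-(1-p)^j(1-y),\;1-(1-cp)^j(1-cy)\big)$$
lies on the graph of $\Gamma_p$. So $v$ contributes at least $\Gamma_p(1-q_v(O))$, and Jensen's inequality finishes the proof. ∎

We now describe the algorithm. It maintains a fractional seed set together with a fractional guess of the profiles. Let $m=\lceil5n^2/\varepsilon\rceil$ and $L=\{1/m,\dots,(m-1)/m\}$. Let $P$ be the polytope of all $(x,z)$ with
$$x\in[0,1]^V,\qquad\sum_ux_u=k,\qquad z_{v,u,t}\ge0,\qquad\sum_{t\in L}z_{v,u,t}\le x_u\quad(u,v\in V).$$
The variable $z_{v,u,t}$ stands for the statement "$u$ is a seed, and $y_{v,u}$ is about $t$."

Each label $t\in L$ has its own *schedule*. Put
$$a_t=-\ln(1-t),\qquad s_t=1+\frac{\ln(1-ct)}{a_t},\qquad\rho_t(s)=\frac{a_t}{1-e^{-sa_t}}\quad\text{for }s\in[s_t,1],$$
and $\rho_t(s)=0$ elsewhere. Since $1-ct\ge(1-t)^c$, we have $1/e\le s_t<1$. Moreover, $\rho_t$ is a probability density, because
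$$\int_{s_t}^1\rho_t(s)\,ds=\ln\frac{e^{a_t}-1}{e^{s_ta_t}-1}=\ln\frac{t/(1-t)}{(1-c)t/(1-t)}=1 .$$

Fix $z$ and a node $v$. Let the nodes $u$ arrive according to independent Poisson processes with rates $\lambda_u(s)=\sum_tz_{v,u,t}\,\rho_t(s)$. Let $R_s$ be the set of nodes that have arrived by time $s$. For $s\in[1/e,1]$, define
$$M(s)=\mathrm E\big[q_v(R_s)^s\big],\qquad M_u(s)=\mathrm E\big[q_v(R_s\cup\{u\})^s\big],\qquad F_v(z)=M(1).$$
The time $s$ also serves as the exponent. As $q_v$ is non-increasing and $q_v(\emptyset)=1$, we have $M_u(s)\le M(s)$ and $0<F_v(z)\le M(s)$. The algorithm moves in the direction $d(z)$ given by
$$d_{v,u,t}(z)=F_v(z)\int_{1/e}^1\rho_t(s)\Big(1-\frac{M_u(s)}{M(s)}\Big)ds\;\in[0,1]. \tag{3}$$

> **Algorithm 1.** Scheduled Ascent
>
> 1: Set $\eta=\varepsilon/(10n^2m)$, $\zeta=\varepsilon/(10n^2)$ and $J=\lceil100n^4m/\varepsilon^2\rceil$.
> 2: **for** $j=1$ to $J$ **do**
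> 3: &emsp; Let $(x^j,z^j)$ be the Euclidean projection of $\big(0,\;\eta\sum_{i<j}\hat d^{\,i}\big)$ onto $P$.
> 4: &emsp; Compute $\hat d^{\,j}$, with entries in $[0,1]$, within $\zeta$ of $d(z^j)$ in every coordinate.
> 5: **end for**
> 6: Choose $j$ uniformly at random, and round $x^j$ to a set of $k$ nodes by randomized pipage rounding.

We first check that these steps take polynomial time. We may take $\varepsilon$ rational and keep the estimates $\hat d^{\,j}$ on a fixed rational grid. Line 3 is then a convex quadratic program of polynomial size [14].

For line 4, simulating the cascade estimates $q_v(S)$ to any inverse polynomial additive error. For $q,q'\in[0,1]$ and $s\in[1/e,1]$, we have $|q^s-q'^s|\le|q-q'|^{1/3}$. So sampling $R_s$ estimates $M(s)$, $M_u(s)$ and $F_v(z)$ to any such error as well. The quantity (3) is the mean of $F_v(M-M_u)/M$ when $s$ is drawn from $\rho_t$. Since $F_v\le M$, replacing the denominator by $\max(M,\zeta/4)$ changes this expression by at most $\zeta/4$, and makes it $O(\zeta^{-2})$-Lipschitz in $(F_v,M,M_u)$. By Hoeffding's inequality, polynomially many samples make all the estimates in line 4 accurate, except with total probability $\varepsilon/(5n)$. The errors from evaluating elementary functions to polynomially many bits are absorbed in $\zeta$.

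The analysis uses two known results. For $x\in[0,1]^V$, let $R(x)$ contain each node $u$ independently with probability $x_u$.

**Theorem 2.**

1. *(Regularized online optimization [15].) Let $P$ be closed and convex, let $g^1,\dots,g^J$ be arbitrary vectors, and let $w^j$ be the projection of $\eta\sum_{i<j}g^i$ onto $P$. Then every $w^*\in P$ satisfies*
$$\sum_j\langle g^j,w^*-w^j\rangle\le\frac{\|w^*\|_2^2}{2\eta}+\eta\sum_j\|g^j\|_2^2 .$$
2. *(Pipage rounding [16].) Given $x\in[0,1]^V$ with $\sum_ux_u=k$, randomized pipage rounding returns in polynomial time a set $A$ of $k$ nodes such that $\mathrm E[f(A)]\ge\mathrm E[f(R(x))]$ for every submodular $f$.*

The main new ingredient is that, whenever the current point is worse than the benchmark, $d(z)$ points toward the unknown set $O$ and its profiles.

**Theorem 3.** *For every set $O$ of $k$ nodes with profiles $y$, there is a point $(x^*,z^*)\in P$ such that all $(x,z)\in P$ satisfy*
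$$\sum_vF_v(z)\;\le\;n-b(O,y)+\frac{nk}m+\langle d(z),z^*-z\rangle .$$

*Proof of Theorem 1, given Theorem 3.* Fix $O$ and $y$, and suppose that all estimates in line 4 are accurate. We have $\|(x^*,z^*)\|_2^2\le k+nk\le2n^2$ and $\|\hat d^{\,j}\|_2^2\le n^2m$. The first part of Theorem 2 gives
$$\frac1J\sum_j\langle\hat d^{\,j},z^*-z^j\rangle\le\frac{n^2}{\eta J}+\eta n^2m\le\frac\varepsilon5 .$$
Since $\|z^*-z^j\|_1\le2n^2$, replacing $\hat d^{\,j}$ by $d(z^j)$ costs at most $\varepsilon/5$. Also $nk/m\le\varepsilon/5$. By Theorem 3,
$$\frac1J\sum_j\sum_vF_v(z^j)\le n-b(O,y)+\frac{3\varepsilon}5 .$$

In the process defining $F_v(z)$, node $u$ belongs to $R_1$ with probability $1-\exp(-\sum_tz_{v,u,t})\le x_u$. Hence $\mathrm E[q_v(R(x))]\le F_v(z)$. The function $\sigma$ is submodular [3, Theorem 3], so the second part of Theorem 2 applies. Allowing for inaccurate estimates, the output of Algorithm 1 satisfies
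$$\mathrm E[\sigma(A)]\ge b(O,y)-4\varepsilon/5 .$$

The algorithm does not depend on $(O,y)$, so this inequality also holds for the supremum $b^*$ of all the benchmarks. As $0\le\sigma\le n$, one run has $\sigma(A)\ge b^*-9\varepsilon/10$ with probability at least $\varepsilon/(10n)$. Make $O((n/\varepsilon)\log(2/\delta))$ independent runs, so that one of them is this good except with probability $\delta/2$. Estimate the value of each output within $\varepsilon/20$, with total failure probability $\delta/2$, and return the best. ∎

*Remark.* In the special case of independent cascades, Theorem 1 can be assembled from earlier work. There $\sigma$ is a coverage function, so $x\mapsto\mathrm E[\sigma(R(1-e^{-x}))]$ is concave, by a result of Dughmi, Roughgarden and Yan [17]. By (1), its value at the indicator vector of $O$ is at least $b(O,y)$. Profiles exist by an inequality of van den Berg and Kahn [18].

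This route is not available for decreasing cascades. The concavity fails for general monotone submodular functions $f$, and $1-e^{-\lambda f}\approx\lambda f$ is the activation probability of a node in a one-step decreasing cascade. Our approach takes the use of Poisson arrivals from Calinescu, Chekuri, Pál and Vondrák [16]. The idea of following a surrogate for the objective comes from non-oblivious search [19, 20]. To these we add the moving exponent and a separate schedule for each label.

Section 3 collects the facts about cascades that we need. Section 4 proves Theorem 3, and Section 5 gives the lower bounds.

## 3 The Hazard Function

We use the threshold form of the process. For $S=\{u_1,\dots,u_j\}$, let
$$r_v(S)=\prod_{i=1}^j\big(1-p_v(u_i,\{u_1,\dots,u_{i-1}\})\big)$$
be the probability that $v$ resists all of $S$. Draw independent uniform variables $\xi_v\in[0,1)$. Call $S$ *closed* if $\xi_v<r_v(S)$ for every $v\notin S$. By Lemma 1 of [3], we may take $\varphi(A)$ to be the smallest closed set containing $A$.

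For $Z\subseteq V$, the *residual instance* of [3] has node set $V\setminus Z$ and success probabilities $p_v(u,S\cup Z)$. It is again a decreasing cascade. Marking its quantities with a superscript $Z$, we have
$$r_v(S\cup Z)=r_v(Z)\,r_v^Z(S),\qquad r_v^Z(S)\ge r_v(S). \tag{4}$$

We also use the four functions theorem of Ahlswede and Daykin [21]. It states that if non-negative functions on the subsets of a finite set satisfy $f_1(W)f_2(W')\le f_3(W\cup W')f_4(W\cap W')$ for all $W,W'$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.

The next lemma is the inequality of van den Berg and Kahn [18], carried over to decreasing cascades. Its proof combines their induction with residual instances.

**Lemma 1.** *For all $v$, $A$ and $B$, we have $q_v(A)\,q_v(B)\le q_v(A\cup B)\,q_v(A\cap B)$.*

*Proof.* We use induction on $n$. We may assume $v\notin A\cup B$, since otherwise the left side is $0$.

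Suppose first that $A\cap B=\emptyset$. Condition on an event $\varphi(A)=X$ of positive probability, where $v\notin X$. This event is the intersection of an event determined by $(\xi_w)_{w\in X}$ with the events $\xi_w<r_w(X)$ for $w\notin X$. So the rescaled variables $\xi_w/r_w(X)$, for $w\notin X$, are independent and uniform. By (4), the conditional probability that $v\notin\varphi(A\cup B)$ is $q_v^X(B\setminus X)$.

We claim that $q_v^X(B\setminus X)\ge q_v(B)$. Run the original and the residual instance on the same fresh variables $\xi$. For $w\notin X\cup\varphi(B)$, we have
$$\xi_w<r_w(\varphi(B))\le r_w(\varphi(B)\setminus X)\le r_w^X(\varphi(B)\setminus X).$$
Thus $\varphi(B)\setminus X$ is closed in the residual instance, which proves the claim. Summing over $X$ gives $q_v(A\cup B)\ge q_v(A)q_v(B)$, as required.

Now suppose that $Z=A\cap B\neq\emptyset$. Let $W=\{w\notin Z:\xi_w\ge r_w(Z)\}$, and let $\mu$ be its distribution, which is a product measure. Conditioning on $W$ and rescaling as before, we get
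$$q_v(C)=\sum_W\mu(W)\,q_v^Z\big((C\setminus Z)\cup W\big)\qquad\text{for all }C\supseteq Z. \tag{5}$$
Write $A'=A\setminus Z$ and $B'=B\setminus Z$. The induction hypothesis and the monotonicity of $q_v^Z$ give
$$q_v^Z(A'\cup W)\,q_v^Z(B'\cup W')\le q_v^Z(A'\cup B'\cup W\cup W')\,q_v^Z(W\cap W').$$
Also $\mu(W)\mu(W')=\mu(W\cup W')\mu(W\cap W')$. So the summands in (5) for $C=A,\ B,\ A\cup B,\ Z$ satisfy the hypothesis of the four functions theorem, whose conclusion is the lemma. ∎

Fix $v$ and define its *hazard function* $h=-\ln q_v$, with values in $[0,\infty]$. It is monotone, and $h(\emptyset)=0$. When $h(S)<\infty$, write $h(u\mid S)=h(S\cup\{u\})-h(S)$. Lemma 1 says that $h$ is submodular: $h(u\mid S)\ge h(u\mid S')$ whenever $S\subseteq S'$ and $h(S')<\infty$.

**Lemma 2.** *Let $O=\{o_1,\dots,o_k\}$ and $O_i=\{o_1,\dots,o_i\}$. Set $y_{v,o_i}=1-q_v(O_i)/q_v(O_{i-1})$, or $y_{v,o_i}=0$ if $q_v(O_{i-1})=0$. These numbers form a profile of $v$.*

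*Proof.* For $T=O$, the product in (1) telescopes. For general $T$, let $T'$ consist of the $o_i\in T$ with $q_v(O_{i-1})>0$. Then
$$-\sum_{u\in T}\ln(1-y_{v,u})=\sum_{o_i\in T'}h(o_i\mid O_{i-1})\le\sum_{o_i\in T'}h(o_i\mid T'\cap O_{i-1})=h(T')\le h(T).\qquad∎$$

**Lemma 3.** *Let $(\alpha_u)_{u\in O}$ be non-negative reals with $\sum_{u\in T}\alpha_u\le h(T)$ for all $T\subseteq O$. Then every $S$ with $h(S)<\infty$ satisfies*
$$h(S)+\sum_{u\in O}\min\{\alpha_u,h(u\mid S)\}\;\ge\;\sum_{u\in O}\alpha_u .$$

*Proof.* Let $T=\{u\in O:h(u\mid S)<\alpha_u\}$. By monotonicity and submodularity,
$$\sum_{u\in T}\alpha_u\le h(T)\le h(S\cup T)\le h(S)+\sum_{u\in T}h(u\mid S).$$
Now add $\sum_{u\in O\setminus T}\alpha_u$ to both sides. ∎

## 4 Proof of Theorem 3

The plan is to express $-\ln F_v(z)$ exactly as the value at $z$ of an affine function whose coefficients depend on $z$. We then show that the same affine function is large at $z^*$.

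For $u\in O$, let $t(v,u)$ be the largest element of $L\cup\{0\}$ that is at most $y_{v,u}$. Let $x^*$ be the indicator vector of $O$. Set $z^*_{v,u,t}=1$ if $u\in O$ and $t=t(v,u)$, and $z^*_{v,u,t}=0$ otherwise. Then $(x^*,z^*)\in P$. Put
$$B_v=\prod_{u\in O}\big(1-c\,t(v,u)\big).$$
Each profile entry was lowered by at most $1/m$, so
$$\sum_vB_v\le n-b(O,y)+\frac{nk}{m}. \tag{6}$$

Now fix $v$ and $z$. Let $\mathrm E_s$ denote expectation over a set $S$ drawn with probability $\Pr[R_s=S]\,q_v(S)^s/M(s)$. Only sets with $h(S)<\infty$ have positive probability. Define
$$G_u(s)=1-\frac{M_u(s)}{M(s)}=\mathrm E_s\big[1-e^{-s\,h(u\mid S)}\big],$$
$$g_{u,t}=\int_{1/e}^1\rho_t(s)G_u(s)\,ds,\qquad I=\int_{1/e}^1\mathrm E_s[h(S)]\,ds .$$

We first compute $F_v(z)$. The function $M(s)=\sum_S\Pr[R_s=S]\,q_v(S)^s$ is positive, continuous and piecewise smooth. Differentiating the exponent contributes $-M(s)\,\mathrm E_s[h(S)]$ to $M'(s)$. Differentiating the probabilities contributes $\sum_u\lambda_u(s)\big(M_u(s)-M(s)\big)$. Therefore
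$$-\frac{M'(s)}{M(s)}=\mathrm E_s[h(S)]+\sum_u\lambda_u(s)\,G_u(s).$$
No node arrives before time $1/e$, so $M(1/e)=1$. Integrating gives
$$-\ln F_v(z)=I+\sum_{u,t}g_{u,t}\,z_{v,u,t}. \tag{7}$$

Next we evaluate the right side of (7) at $z^*$, keeping $I$ and $g$ fixed. For $s\in[s_t,1]$, the function $\Delta\mapsto\rho_t(s)(1-e^{-s\Delta})$ is concave and increasing. By the choice of $\rho_t$, it equals $\Delta$ at both $\Delta=0$ and $\Delta=a_t$. Hence
$$\rho_t(s)\,(1-e^{-s\Delta})\ge\min\{a_t,\Delta\}\qquad\text{for all }\Delta\in[0,\infty]. \tag{8}$$

Let $O^+=\{u\in O:t(v,u)>0\}$. Set $\alpha_u(s)=a_{t(v,u)}$ if $u\in O^+$ and $s\ge s_{t(v,u)}$, and $\alpha_u(s)=0$ otherwise. Since $t(v,u)\le y_{v,u}$, condition (1) shows that these numbers satisfy the hypothesis of Lemma 3 for each $s$. By (8) and that lemma,
$$\mathrm E_s[h(S)]+\sum_{u\in O^+}\rho_{t(v,u)}(s)\,G_u(s)\;\ge\;\mathrm E_s\Big[h(S)+\sum_{u\in O}\min\{\alpha_u(s),h(u\mid S)\}\Big]\;\ge\;\sum_{u\in O}\alpha_u(s).$$
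We integrate over $s$ and use $(1-s_t)\,a_t=-\ln(1-ct)$. This gives
$$I+\sum_{u,t}g_{u,t}\,z^*_{v,u,t}\;\ge\;-\ln B_v. \tag{9}$$

Finally, let $D_v=\sum_{u,t}g_{u,t}(z^*_{v,u,t}-z_{v,u,t})$. Subtracting (7) from (9) and exponentiating, we obtain
$$B_v\ge F_v(z)\,e^{-D_v}\ge F_v(z)-F_v(z)\,D_v .$$
By (3), $\sum_vF_v(z)D_v=\langle d(z),z^*-z\rangle$. Summing over $v$ and applying (6) completes the proof. ∎

## 5 Limits of the Guarantee

We first show that the benchmark is tight for each fixed profile separately.

**Theorem 4.** *Fix rationals $1>y_1\ge\dots\ge y_\ell>0$ and a constant $\varepsilon>0$. Consider decreasing cascade instances with $k\le\varepsilon n$ and $\Pr[v\in\varphi(\{u\})]\le y_1$ for all $u\ne v$. It is NP-hard to distinguish the following two cases.*

1. *For some set $O$ of $k$ nodes, at least $(1-\varepsilon)n$ nodes have a profile whose nonzero entries are $y_1,\dots,y_\ell$.*
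2. *Every set $A$ of $k$ nodes has $\sigma(A)\le\big(1-\prod_j(1-cy_j)+\varepsilon\big)n$.*

*Proof.* Feige's reduction [9, proof of Theorem 5.3] gives the following for each $\gamma>0$. Given a family of subsets of a universe $U$, each of size $|U|/k$, it is NP-hard to distinguish whether $k$ of them partition $U$, or every $k$ of them cover at most $(c+\gamma)|U|$ elements. We may assume $k\ge1/\gamma$, since smaller $k$ can be handled by enumeration.

Create one *set node* for each member of the family. For each tuple $(e_1,\dots,e_\ell)\in U^\ell$, create the same number of *tuple nodes*, enough that the set nodes make up at most a $\gamma$ fraction of all nodes. Influence runs only from set nodes to tuple nodes.

Fix a tuple. For a collection $S$ of set nodes, let $\nu_j(S)$ be the size of a maximum matching between $S$ and the positions $1,\dots,j$, where a set may be matched to position $i$ if it contains $e_i$. This is the rank function of a transversal matroid. With $\alpha_j=-\ln(1-y_j)$ and $\alpha_{\ell+1}=0$, the function
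$$h(S)=\sum_{j=1}^\ell(\alpha_j-\alpha_{j+1})\,\nu_j(S)$$
is therefore monotone and submodular. Give the nodes of this tuple the success probabilities $1-e^{-h(u\mid S)}$. These are rational, computable in polynomial time, order-independent and non-increasing. Since $h(\{u\})\le\alpha_1$, one seed activates another node with probability at most $y_1$.

The number of covered positions among $1,\dots,j$ is an upper bound on $\nu_j(S)$. Hence
$$e^{-h(S)}\ge\prod_{i:\;S\text{ covers }e_i}(1-y_i). \tag{10}$$

Suppose that $O$ partitions $U$. For all but an $\ell^2\gamma$ fraction of the tuples, the entries lie in distinct members of $O$. For such a tuple, (10) is an equality for every $S\subseteq O$, which gives the required profile.

Suppose instead that every $k$ sets cover at most a $c+\gamma$ fraction of $U$. If $S$ covers a fraction $\kappa$, the right side of (10) averages to $\prod_j(1-\kappa y_j)$ over the tuples. A seeded tuple node activates only itself. So every set $A$ of $k$ nodes has
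$$\sigma(A)\le k+\Big(1-\prod_j(1-cy_j)+\ell\gamma\Big)n .$$
As $k\le\gamma n$, taking $\gamma=\varepsilon/(\ell^2+1)$ proves the theorem. ∎

In the first case, $b(O,y)\ge(1-\varepsilon)\big(1-\prod_j(1-cy_j)\big)n$. Since $\sigma$ can be estimated by simulation, a polynomial-time algorithm that always exceeded the benchmark by a constant fraction of $n$ on these instances would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking the list $(p,\dots,p,y)$ shows, in the same sense, that the function $\Gamma_p(\beta)$ in Corollary 1 is optimal for all rational $p,\beta\in(0,1)$.

Second, submodularity alone does not yield the improvement. Fix rationals $0<p<\beta<1$. Take the same set nodes, with $\gamma\le p$, and add many further nodes. Give each of them a uniform threshold and an activation function equal to $\beta$ times the fraction of $U$ covered by the active set nodes. This is a submodular threshold model, in which one seed activates another node with probability at most $\beta/k\le p$. For small $\gamma$, it is NP-hard to distinguish an optimum of at least $(\beta-\varepsilon)n$ from one of at most $(c\beta+\varepsilon)n$. Since $\Gamma_p(\beta)>c\beta$, Corollary 1 cannot extend to the models of [4] unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

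Third, the greedy algorithm does not satisfy Theorem 1, even for independent cascades. Let $k$ be a large multiple of $4$, and let $N$ be a much larger multiple of $2k$. Take a group $X$ of $N$ nodes and a group $X'$ of $N/2$ nodes. Three kinds of nodes influence them:

- Nodes $o_1,\dots,o_k$ each surely activate their own block of $N/k$ nodes of $X$. In addition, every node of $X'$ has arcs of probability $0.99$ from two of the $o_i$, with $N/k$ such arcs leaving each $o_i$.
- There are $k/4$ *early decoys*, each surely activating its own block of $2N/k$ nodes of $X'$.
- There are $k$ *late decoys*, each with an arc of probability $1.01/k$ to every node of $X$.

An early decoy gains $1+2N/k$, and no other node gains more than $1+1.99N/k$. So greedy takes all the early decoys first. After that, as long as all nodes of $X$ are inactive with the same probability $w$, a late decoy gains $1+1.01wN/k$ while each $o_i$ gains $1+wN/k$. So greedy spends the rest of its budget on late decoys. Its value is
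$$k+\frac N2+N\Big(1-\big(1-\tfrac{1.01}k\big)^{3k/4}\Big)<1.04\,N .$$
On the other hand, $O=\{o_1,\dots,o_k\}$ has
$$b(O,y)\ge cN+\big(1-(1-0.99c)^2\big)\frac N2>1.06\,N .$$

## 6 Conclusions

In the decreasing cascade model, a polynomial-time algorithm can confine the loss of $1-1/e$ to the individual entries of each node's profile. This strengthens the guarantee of Kempe, Kleinberg and Tardos with no further restriction on the network. The worst-case ratio remains $1-1/e$, but by (2) our algorithm can approach it only when almost all of the optimal influence comes from a single successful coin per node.

The running time of Algorithm 1 is a large polynomial, and it would be useful to reach the same benchmark with a fast combinatorial method. It also remains to determine the best guarantee for models that lie between decreasing cascades and general submodular thresholds.
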